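# A Hunt–Stein Theorem for Prediction under Smooth Feature Symmetries, with the Affine Group as the Only Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which symmetries can be built into a prediction procedure without raising its worst-case Bayes risk over a collection of priors. Luedtke, Chung, and Sofrygin treated shifts, rescalings, and permutations of the features, assuming a bounded signal-to-noise ratio and a compact Hölder class of procedures. We answer the question for every group of $C^1$ diffeomorphisms of the feature space that contains these transformations. With exactly one exception, if the group preserves the problem, then some optimal procedure is invariant under the whole group. No bound on the signal-to-noise ratio is needed, and in dominated models the procedures need only be measurable. The exception is the full affine group in two or more dimensions, where invariance can multiply the risk by an arbitrarily large factor. As a consequence, one additional nonlinear symmetry of a feature is enough to make a rank-based procedure exactly optimal.

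## 1 Introduction

### 1.1 Problem Formulation

Fix $n\ge2$ and $p\ge1$. Let $(X_i,Y_i)$, $i=0,\dots,n$, be independent draws from a distribution $P$ on $\mathbb R^p\times\mathbb R$ that lies in a model $\mathcal P$. We observe $W=(\mathbf X,\mathbf Y)$, where $\mathbf X$ has rows $X_0,\dots,X_n$ and $\mathbf Y=(Y_1,\dots,Y_n)$. The target is $\mu_P(X_0)$, where $\mu_P(x):=\mathrm E_P[Y\mid X=x]$. We assume that, under each $P$, the outcome and each feature have no atoms, $\mathrm E_P[Y^2]<\infty$, and $\sigma_P^2:=\mathrm E_P[\{Y-\mu_P(X)\}^2]>0$.

An estimator is a real Borel function of $w=(\mathbf x,\mathbf y)$. For a collection $\Gamma$ of priors on $\mathcal P$, define
$$
r(T,\Pi):=\int\frac{\mathrm E_P[\{T(W)-\mu_P(X_0)\}^2]}{\sigma_P^2}\,d\Pi(P),\qquad r_\Gamma(T):=\sup_{\Pi\in\Gamma}r(T,\Pi).
$$
A minimizer of $r_\Gamma$ over a class $\mathcal T$ is called $\Gamma$-minimax.

Luedtke, Chung, and Sofrygin (2020), hereafter LCS, learn such estimators numerically. Their Theorem 1 justifies searching only among estimators that are equivariant to shifts and rescalings of the outcome, symmetric in the observations, and invariant under the group $H_0$ generated by shifts, positive rescalings, and permutations of the features. It assumes that these transformations preserve $\Gamma$ and $\mathcal T$, that the signal-to-noise ratio is bounded, and that $\mathcal T$ is pointwise bounded, locally Hölder, and closed.

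A collection $\Gamma$ can have many symmetries beyond $H_0$, and LCS advise identifying them before training. We determine when all of them can safely be imposed.

### 1.2 Overview of the Approach and Contributions

The proof in LCS applies a fixed-point theorem for amenable locally compact groups. Our groups need not be locally compact, and need not be amenable as discrete groups. We instead construct random group elements that erase, up to a small error in total variation, everything about the data except an explicit reduced statistic. Averaging an estimator over these elements and passing to a limit gives the result.

Our contributions are as follows.

- In Section 2.1, we prove that equivariant estimators are optimal for every group of diffeomorphisms containing $H_0$, apart from the affine group. Even for $H_0$ itself, we remove the signal-to-noise condition of LCS and, in dominated models, their boundedness and Hölder conditions.
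- In Section 2.2, we show that the conclusion fails for the affine group by an unbounded factor, for all $n,p\ge2$.
- In Section 2.3, we deduce that a single nonlinear symmetry makes rank-based estimators optimal.

Section 3 gives two examples, Section 4 contains the proofs, and Section 5 discusses what remains open.

### 1.3 Related Works

Averaging against asymptotically invariant measures is the idea of Hunt and Stein. It was developed by Kiefer (1957) and Le Cam (1986), and is surveyed by Bondar and Milnes (1981) and Eaton and George (2021). For $H_0$ and dominated models, our theorem is a $\Gamma$-minimax form of this classical theory. Andrews et al. (2026) recently extended the theory to another risk criterion, for a translation group. That the general linear group can break the conclusion is due to Stein (see James and Stein, 1961). Our Theorem 2 shows that in prediction the loss is unbounded at fixed $n$ and $p$.

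The closest statistical results for infinite-dimensional groups that we know of are those of Yu and Chow (1991) and Yu and Phadia (1992). They prove minimaxity of monotone-invariant estimators of a continuous distribution function, in a model invariant under all increasing transformations. In computer science, Moran et al. (1985) and Gravin et al. (2023) show that comparison-based algorithms are optimal for ordinal tasks on discrete inputs, and we use a lemma from the latter work. Pestov (1998) proved a fixed-point theorem for continuous actions of the group of increasing homeomorphisms, but the action on measurable estimators lacks the required continuity. All of these works start from the full monotone group. We allow any group containing $H_0$, including groups that mix features and groups with only one further generator.

Our analysis of these groups borrows from approximation theory. Lemma 1 is the argument of Leshno et al. (1993). That affine invariance and one nonlinearity allow finitely many points to be steered simultaneously is known for control systems (Cheng et al., 2023; Cai and Duan, 2025), and the device of shrinking grid cells appears in Li et al. (2023). Uniform approximation of this kind does not control the risk of a measurable estimator, which is why we need total variation bounds.

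### 1.4 Notation

We write $\bar{\mathbf y}$ and $s(\mathbf y)$ for the mean and standard deviation of $\mathbf y$, with divisor $n$. The training part of a column of $\mathbf x$ consists of its entries $1,\dots,n$. Let $\mathcal W_0$ be the set of $w$ for which $\mathbf y$ and the training part of every column are nonconstant. A matrix is *tie-free* if no column has a repeated entry. Maps of $\mathbb R^p$ act on matrices row by row. We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables. Spaces of continuous functions carry the topology of locally uniform convergence.

We give $\mathcal P$ the $\sigma$-algebra generated by the maps $P\mapsto P(B)$ and take $\mu_P(x)$ jointly measurable. Let $Q_\Pi$ be the law of $W$ when $P\sim\Pi$. "Almost surely" (a.s.) means $Q_\Pi$-almost surely for every $\Pi\in\Gamma$.

Let $\mathrm{Diff}$ be the group of $C^1$ diffeomorphisms of $\mathbb R^p$, and $\mathrm{Aff}$ the subgroup of all invertible affine maps. A map is *coordinatewise* if each output coordinate depends on only one input coordinate. A group is called affine, or coordinatewise, if all of its members are. Numbered statements of LCS refer to version 2 of their arXiv paper.

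## 2 Characterization of Optimal Procedures

### 2.1 Optimality of Fully Equivariant Estimators

Fix any group $H$ with $H_0\subseteq H\subseteq\mathrm{Diff}$. Let $G$ be the group of maps $g$ that apply some $h\in H$ to every row of $\mathbf x$, apply some $y\mapsto a+by$ with $b>0$ to every outcome, and permute observations $1,\dots,n$. Let $gP$ be the law of $(h(X),a+bY)$ under $P$, and $g\Pi$ the law of $gP$ under $\Pi$. Put
$$T^g(w):=\{T(gw)-a\}/b.$$
We call $T$ *$H$-equivariant* if $T^g=T$ for all $g\in G$. Let $\mathcal T_H$ consist of the members of $\mathcal T$ that agree a.s. with an $H$-equivariant estimator.

We next define the reduced data $\hat w=(\hat{\mathbf x},\hat{\mathbf y})$. Set $\hat{\mathbf y}:=(\mathbf y-\bar{\mathbf y})/s(\mathbf y)$ and define $\hat{\mathbf x}$ as follows.

| $H$ | Domain of $\mathbf x$ | $\hat{\mathbf x}$ |
|---|---|---|
| coordinatewise and affine | nonconstant training parts | each column standardized by the mean and standard deviation of its training part |
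| coordinatewise, not affine | tie-free | the ranks within each column |
| neither | distinct rows | the fixed matrix whose row $i$ is $i\mathbf 1_p$ |

Lemma 2 below shows that the only group missing from the table is $\mathrm{Aff}$ with $p\ge2$. Let $\Omega$ be the set of $w$ with $\mathbf x$ in the stated domain and $s(\mathbf y)>0$. This set is $G$-invariant and contains $W$ a.s.

We impose one condition on the priors.

**G1.** *$\Gamma$ is preserved:* $gP\in\mathcal P$ and $g\Pi\in\Gamma$ for all $g\in G$, $P\in\mathcal P$, and $\Pi\in\Gamma$.

We impose three on the estimators. In the first two, estimators that agree on $\mathcal W_0$ are identified.

**E1.** *$\mathcal T$ is convex.*

**E2.** *$\mathcal T$ is preserved:* $T^g\in\mathcal T$ for all $T\in\mathcal T$ and $g\in G$.

**E3.** *Limits can be taken:* at least one of the following holds.

- (a) The restrictions of the members of $\mathcal T$ to $\mathcal W_0$ form a compact subset of $C(\mathcal W_0)$.
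- (b) The laws $Q_\Pi$, $\Pi\in\Gamma$, are dominated by a $\sigma$-finite measure, and every a.s. limit of a sequence in $\mathcal T$ agrees a.s. with a member of $\mathcal T$.
- (c) $\mathcal T$ contains all estimators, and the laws of $\hat W$ under $\Pi\in\Gamma$ are dominated by a $\sigma$-finite measure.

**Theorem 1.** *Let $H_0\subseteq H\subseteq\mathrm{Diff}$, with $H\ne\mathrm{Aff}$ if $p\ge2$. Under G1 and E1–E3,*
$$
\inf_{T\in\mathcal T}\sup_{\Pi\in\Gamma}r(T,\Pi)=\inf_{T\in\mathcal T_H}\sup_{\Pi\in\Gamma}r(T,\Pi).\tag{1}
$$
*If this value is finite, it is attained by some $T^\star\in\mathcal T_H$ that satisfies, for a Borel function $F$,*
$$
T^\star(w)=\bar{\mathbf y}+s(\mathbf y)F(\hat w)\quad\text{a.s.}\tag{2}
$$
*Moreover, for each $T\in\mathcal T$ with $r_\Gamma(T)<\infty$, some $T^\star\in\mathcal T_H$ of the form (2) satisfies $r(T^\star,\Pi)\le\sup_{g\in G}r(T,g\Pi)$ for all $\Pi\in\Gamma$.*

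To compare with LCS, take $H=H_0$. Then G1 is their P1–P3, E2 is their T4–T5, and E3(a) follows from their T1–T3 by their Lemma 4. In this case our proof gives equivariance at every point of $\mathcal W_0$, as their definition requires. Their signal-to-noise condition P4 is not needed. Convexity is absent from their statement but is used in their proof, and Section 3.2 shows that it cannot be omitted.

### 2.2 Failure under the Affine Group

The excluded group is a true exception, even in models with densities, Gaussian errors, and bounded signal.

**Theorem 2.** *Let $n,p\ge2$, $K<\infty$, and $H=\mathrm{Aff}$, and let $\mathcal T$ contain all estimators. There are $\mathcal P$ and $\Gamma$ satisfying G1, E1, E2, and E3(b) for which*
$$
\inf_{T\in\mathcal T_H}r_\Gamma(T)>K\inf_{T\in\mathcal T}r_\Gamma(T).
$$
*Every $P\in\mathcal P$ has a Lebesgue density and homoscedastic Gaussian errors, and $\sup_P\mathrm{var}_P(\mu_P(X))/\sigma_P^2<\infty$.*

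### 2.3 One Nonlinear Symmetry Suffices

**Corollary 1.** *Let $\mathcal T$ contain all estimators. Suppose that G1 holds for $H_0$ and that $Y$ has a Lebesgue density under every $P\in\mathcal P$. Suppose also that some non-affine $h\in\mathrm{Diff}$ and its inverse preserve $\mathcal P$ and $\Gamma$.*

1. *If $h$ is coordinatewise, some $\Gamma$-minimax estimator uses the features only through their ranks.*
2. *If $h$ is not coordinatewise, some $\Gamma$-minimax estimator ignores the features.*

For instance, part 1 applies when $h$ replaces one feature $t$ by $\operatorname{arcsinh}t$ or by $\operatorname{sign}(t)\log(1+|t|)$. The feature distributions need not be dominated.

## 3 Examples

### 3.1 Rank Preprocessing in Additive Models

In their fused lasso additive model experiment, LCS train on Gaussian features that have been replaced by ranks. They remark that the resulting estimator should also perform well under Gaussian copulas. Let $\Gamma$ be their collection of priors, and let $\Gamma'$ consist of all images of its members under increasing diffeomorphisms of the individual features.

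A rank-based estimator has the same maximal risk over $\Gamma$ as over $\Gamma'$. By Corollary 1, an estimator that is $\Gamma$-minimax among rank-based estimators is therefore $\Gamma'$-minimax among all estimators. In the copula model, this preprocessing loses nothing at any sample size.

### 3.2 Importance of Convexity

Let $\mathcal P$ consist of the laws under which the features and the outcome are independent nondegenerate Gaussians. Let $\Gamma$ contain all priors, and let
$$\mathcal T=\{y_1,\dots,y_n,\ \bar{\mathbf y}+2s(\mathbf y)\}.$$
Conditions P1–P4 and T1–T5 of LCS hold. Each $y_i$ has risk $1$. The only equivariant member is the last, whose risk is $\{1+4(n-1)\}/n>1$. Thus (1) can fail without E1, even for $H_0$.

## 4 Proofs

Section 4.1 studies the structure of $H$, Section 4.2 constructs the random transformations, and Section 4.3 proves the main results. Three results quoted from the literature are stated in the Appendix.

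### 4.1 A Study of the Groups That Contain $H_0$

Here $u=(u_1,\dots,u_p)$ denotes a point of $\mathbb R^p$, and $e_1,\dots,e_p$ is the standard basis. For $h\in\mathrm{Diff}$ and a continuous vector field $\zeta$, put $h_*\zeta:=(Dh\,\zeta)\circ h^{-1}$.

A *generator* is a field $\xi=h_*\zeta$, where $h\in H$ and $\zeta(u)=(c_j+d_ju_j)_{j=1}^p$ for real $c_j,d_j$. The flow of $\zeta$ lies in $H_0$. Conjugating it by $h$ gives maps $\phi^\xi_t\in H$, $t\in\mathbb R$, that are jointly $C^1$ in $(t,u)$ and satisfy $\partial_t\phi_t^\xi=\xi\circ\phi_t^\xi$. Scalar multiples of generators are generators.

Let $\mathcal V$ be the closed linear span of the generators in $C(\mathbb R^p,\mathbb R^p)$. It is preserved by $h_*$ for every $h\in H$, and in particular by translations and coordinate permutations. Translation invariance implies that $\mathcal V$ is closed under mollification. Its smooth members are therefore dense in it, and their partial derivatives lie in $\mathcal V$. Define
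$$
\mathcal F_1:=\{f\in C(\mathbb R):f(u_1)e_1\in\mathcal V\},\qquad \mathcal F_2:=\{f\in C(\mathbb R):f(u_2)e_1\in\mathcal V\}.
$$
When $p=1$, let $\mathcal F_2$ be the constants. Both spaces are closed and are preserved by $f\mapsto f(a+b\,\cdot)$ for $b>0$.

**Lemma 1.** *If $\mathcal F_i$ contains a function that is not a polynomial of degree less than $m$, then it contains $t\mapsto t^m$. Hence either $\mathcal F_i=C(\mathbb R)$, or $\mathcal F_i$ consists of polynomials of bounded degree.*

*Proof.* The polynomials of degree less than $m$ form a closed set. Mollification therefore gives a smooth $f\in\mathcal F_i$ and a point $a$ with $f^{(m)}(a)\neq0$. Differentiating $f(a+bt)$ in $b$ shows that $t^mf^{(m)}(a+bt)\in\mathcal F_i$. Let $b\downarrow0$. The last claim follows from the Weierstrass theorem. ∎

**Lemma 2.** *(i) If $H$ is not coordinatewise, then $\mathcal V$ contains all affine fields. If in addition $H$ is affine, then $H=\mathrm{Aff}$.*

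*(ii) If $H$ is not affine, then $\mathcal F_1=C(\mathbb R)$ or $\mathcal F_2=C(\mathbb R)$. If in addition $H$ is coordinatewise, the first alternative holds.*

*Proof.* For $\xi\in\mathcal V$, $a\in\mathbb R^p$, and $b\in(0,\infty)^p$, the field with components $(b_1/b_j)\,\xi_j(a_1+b_1u_1,\dots,a_p+b_pu_p)$ belongs to $\mathcal V$. If $p\geq2$, set $b_2=1$, let $b_1\downarrow0$, and then let $b_3,\dots,b_p\downarrow0$. This gives
$$
t\mapsto\xi_1(a+te_2)\ \text{ belongs to }\mathcal F_2.\tag{3}
$$
If $\xi=\xi_1e_1$, we may instead set $b_1=1$ and let the other $b_j\downarrow0$. In that case
$$
t\mapsto\xi_1(a+te_1)\ \text{ belongs to }\mathcal F_1.\tag{4}
$$
Both statements also hold with the coordinates permuted.

(i) Suppose that $\mathcal F_2$ contains only constants. By (3), $\xi_j$ depends only on $u_j$ for every $\xi\in\mathcal V$. Fix $h\in H$ and $i$, and let $f$ be coordinate $i$ of $h^{-1}$. Both $\xi:=h_*e_i$ and $h_*(u_ie_i)=f\xi$ belong to $\mathcal V$. At any point some $\xi_j$ is nonzero, and near that point $f=(f\xi)_j/\xi_j$ depends only on $u_j$. Since $\nabla f$ never vanishes, the open sets $\{\partial_jf\ne0\}$ partition $\mathbb R^p$. By connectedness, $f$ depends on only one coordinate. Thus $H$ is coordinatewise.

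If $H$ is not coordinatewise, Lemma 1 therefore gives $u_2e_1\in\mathcal V$, and so $\mathcal V$ contains all affine fields. If $H$ is also affine, choose a basis of the affine fields that consists of generators. By the inverse function theorem, products of their flows cover a neighborhood of the identity in $\mathrm{Aff}$. So $H$ contains the identity component of $\mathrm{Aff}$. It also contains a transposition, and hence equals $\mathrm{Aff}$.

(ii) For coordinatewise $H$, component $j$ of each generator depends only on $u_j$, so $\mathcal F_2$ consists of constants. It remains to prove the first sentence. Suppose that both $\mathcal F_1$ and $\mathcal F_2$ consist of polynomials of degree less than $d$. We show that $H$ is affine.

Let $\xi\in\mathcal V$ be smooth. By (3), $\partial_i^d\xi_j=0$ for $i\neq j$. Applying (4) to $\partial_i^d\xi$ gives $\partial_i^{2d}\xi_i=0$. By density, $\mathcal V$ is a finite-dimensional space of polynomial fields, and so it is spanned by generators. These now have smooth flows. Differentiating $(\phi^\xi_t)_*\eta\in\mathcal V$ at $t=0$ shows that $\mathcal V$ is closed under the bracket $[\xi,\eta]:=D\eta\,\xi-D\xi\,\eta$.

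Fix $h\in H$ and $a\in\mathbb R^p$, and let $\xi:=h_*(u\mapsto u-a)$. Since $h$ is a $C^1$ diffeomorphism,
$$
\xi(h(a)+v)=v+o(|v|)\quad\text{as }v\to0.\tag{5}
$$
For $v\ne0$, the curve $c(t):=h(a+e^tv)-h(a)$ never vanishes and solves $c'=\xi(h(a)+c)$.

Suppose first that $H$ is coordinatewise. Each $\xi_j$ is then a polynomial in $u_j$ whose scalar differential equation has solutions for all real times from every starting point. Its degree is therefore at most one. By (5), $c'=c$, so $h(a+v)-h(a)=e^{-t}c(t)$. Letting $t\to-\infty$ gives $h(a+v)=h(a)+Dh(a)v$, as required.

Suppose next that $H$ is not coordinatewise. If $\mathcal F_2$ contained a non-affine function, then $u_2^2e_1\in\mathcal V$ by Lemma 1. By (i), $\mathcal V$ would contain
$$
\eta:=[u_1e_2,\,u_2^2e_1]=2u_1u_2e_1-u_2^2e_2 .
$$
Since $[\eta,u_2^me_1]=-(m+2)u_2^{m+1}e_1$, this contradicts finite dimensionality. So $\mathcal F_2$ consists of affine functions.

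The finite-dimensional space $\mathcal V$ is preserved by brackets with linear fields. Exponentiating shows that it is preserved by all rotations. By (3), the map $t\mapsto\langle v',\xi(h(a)+tv)\rangle$ is therefore affine whenever $v'\perp v$, and by (5) it is zero. Thus $c'$ is parallel to $c$, so $h$ maps every ray from $a$ into a line through $h(a)$. As $a$ was arbitrary, $h$ preserves collinearity, and it is affine by Theorem S1. ∎

Let $\bar H$ be the closure of $H$ in $C(\mathbb R^p,\mathbb R^p)$. It is closed under composition.

**Lemma 3.** *The flow $\Phi_t$ of any smooth, globally Lipschitz $\xi\in\mathcal V$ lies in $\bar H$.*

*Proof.* After rescaling $\xi$, it suffices to treat $\Phi_1$. Let $\ell$ be a Lipschitz constant of $\xi$, let $\mathcal K$ be compact, and let $\mathcal K'$ be the closed unit neighborhood of $\bigcup_{0\le t\le1}\Phi_t(\mathcal K)$. Fix $0<\varepsilon<e^{-\ell}/2$. Choose a finite sum $\eta$ of generators with $|\eta-\xi|\le\varepsilon$ on $\mathcal K'$, and let $h_t\in H$ be the composition of their time-$t$ flows.

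Uniformly on $\mathcal K'$, we have $h_t(u)=u+t\eta(u)+o(t)$. So $|h_{1/N}-\Phi_{1/N}|\le2\varepsilon/N$ on $\mathcal K'$ for large $N$. The map $\Phi_{1/N}$ is $e^{\ell/N}$-Lipschitz. By induction on $k\le N$, the $k$-fold iterate of $h_{1/N}$ maps $\mathcal K$ into $\mathcal K'$ and is within $2\varepsilon(k/N)e^{\ell k/N}$ of $\Phi_{k/N}$ on $\mathcal K$. Take $k=N$ and let $\varepsilon\downarrow0$. ∎

Let $I_1<\dots<I_N$ be disjoint, nondegenerate compact intervals. For $c\in\{1,\dots,N\}^p$, call $I_{c_1}\times\dots\times I_{c_p}$ *cell $c$*. We define a *labeling* $\lambda$ of the cells as follows.

- If $H$ is coordinatewise, $\lambda(c)=(q^1_{c_1},\dots,q^p_{c_p})$, where each $q^j$ is a strictly increasing sequence of $N$ integers.
- Otherwise, $\lambda(c)=\pi(c)\mathbf 1_p$, where $\pi$ is a bijection from the cells to $\{1,\dots,N^p\}$.

**Lemma 4.** *Suppose that $H$ is not affine. For every labeling $\lambda$ and $\delta\in(0,1)$, some $h\in H$ maps each cell $c$ to within $\delta$ of $\lambda(c)$ in the supremum norm.*

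*Proof.* It suffices to find a member of $\bar H$ that achieves distance $\delta/2$.

Let $H$ be coordinatewise. By Lemmas 2 and 3, $\bar H$ contains the flows of $f(u_j)e_j$ for all $f\in C_c^\infty(\mathbb R)$. Compositions of these flows carry any finite increasing list of numbers to any other of the same length. Indeed, one can move the whole list to the left of all targets, and then move its points into place one at a time, largest first. In coordinate $j$, send the endpoints of $I_i$ to $q_i^j\pm\delta/2$. Monotonicity gives the claim.

Now suppose that $H$ is not coordinatewise. We claim that $\bar H$ contains every shear $u\mapsto u+f(u_i)e_j$ with $i\ne j$ and $f\in C_c^\infty(\mathbb R)$. If $\mathcal F_2=C(\mathbb R)$, this follows from Lemma 3. Otherwise $\mathcal F_1=C(\mathbb R)$. Then $\bar H$ contains the flow $\Phi_t$ of $f(u_2)e_2$ and, by Lemma 2(i), the maps $L_b(u):=u+bu_2e_1$. As $t\to0$,
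$$
L_{-1/t}\circ\Phi_{-t}\circ L_{1/t}\circ\Phi_t(u)=u+\frac{\Phi_t(u)_2-u_2}{t}\,e_1\longrightarrow u+f(u_2)e_1
$$
uniformly, which proves the claim.

Dilate so that all cells lie in $[-\delta/2,\delta/2]^p$. We then apply shears whose functions are constant on the relevant projections of the cells, so that each cell is only translated.

1. Using shears driven by $u_2,\dots,u_p$, add $\sum_{j\ge2}c_jN^j$ to the first coordinate of cell $c$. The cells now have disjoint projections on the first axis.
2. Using shears driven by $u_1$, add $\pi(c)$ to each of the other coordinates. The cells now have disjoint projections on the second axis.
3. Using a shear driven by $u_2$, add $\pi(c)-\sum_{j\ge2}c_jN^j$ to the first coordinate.

Cell $c$ ends within $\delta/2$ of $\pi(c)\mathbf 1_p$. ∎

### 4.2 Random Transformations That Retain Only the Reduced Data

A *random element* of $H$ or $G$ is a family of group elements indexed by a probability space, whose action is jointly measurable in the index and the argument. The next lemma converts uniform approximation into approximation in total variation.

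**Lemma 5.** *Suppose that $H$ is not affine, and let $\mathcal A$ be a finite set of tie-free $(n+1)\times p$ matrices. There is a random $\psi\in H$ such that $\mathrm{TV}(\psi\mathbf x,\psi\mathbf a)\to0$ as $\mathbf x\to\mathbf a$, for every $\mathbf a\in\mathcal A$.*

*Proof.* Put $k=(n+1)p$. By Lemma 2(ii), for each $j$ there is an $i$ such that $f(u_i)e_j\in\mathcal V$ for all continuous $f$. Evaluation at the rows of a tie-free matrix therefore maps $\mathcal V$ onto $\mathbb R^k$. The same holds for the dense subspace spanned by the generators. Choose generators $\xi^1,\dots,\xi^d$ whose evaluations span $\mathbb R^k$ at each $\mathbf a\in\mathcal A$, and put
$$\psi_t:=\phi^{\xi^1}_{t_1}\circ\dots\circ\phi^{\xi^d}_{t_d},\qquad t\in\mathbb R^d.$$

The map $(t,\mathbf x)\mapsto\psi_t\mathbf x$ is $C^1$, and its derivative in $t$ at $(0,\mathbf a)$ is onto. Choose a linear map $\ell_{\mathbf a}:\mathbb R^d\to\mathbb R^{d-k}$ that is injective on the kernel of this derivative. By the inverse function theorem, $(t,\mathbf x)\mapsto(\psi_t\mathbf x,\ell_{\mathbf a}t,\mathbf x)$ is a $C^1$ diffeomorphism on a product neighborhood of $(0,\mathbf a)$.

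Draw $t$ from a continuous density whose compact support lies in the first factor of each of these finitely many neighborhoods. By the change-of-variables formula, for $\mathbf x$ near $\mathbf a$, the vector $(\psi_t\mathbf x,\ell_{\mathbf a}t)$ has a density that is jointly continuous in its argument and in $\mathbf x$. By Scheffé's lemma, its law is continuous in total variation at $\mathbf x=\mathbf a$. The same then holds for its marginal $\psi_t\mathbf x$. ∎

**Lemma 6.** *Let $H$ be as in Theorem 1. There are random elements $g_1,g_2,\ldots$ of $G$ such that, for each fixed $w\in\Omega$,*
$$\mathrm{TV}(g_mw,\,g_m\hat w)=O(1/m).$$

*Proof.* We transform the outcomes and the features independently, so the two distances add.

For the outcomes, use $y\mapsto\alpha+\beta y$, where $\alpha\sim\mathrm{Unif}(0,me^m)$ and $\log\beta\sim\mathrm{Unif}(0,m)$ are independent. We have $\alpha+\beta\mathbf y=(\alpha+\beta\bar{\mathbf y})+\beta s(\mathbf y)\hat{\mathbf y}$. Comparing first with $(\alpha,\beta s(\mathbf y))$, conditionally on $\beta$, gives
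$$
\mathrm{TV}\big((\alpha+\beta\bar{\mathbf y},\,\beta s(\mathbf y)),\,(\alpha,\beta)\big)\le\frac{|\bar{\mathbf y}|+|\log s(\mathbf y)|}{m}.
$$
If $H$ is affine, then it is coordinatewise by Lemma 2(i). Applying independent copies of the same map to the features finishes the proof in this case.

Now let $H$ be non-affine. Form cells from the $N=2m^2+1$ intervals $[i/m,\ (i+1)/m-1/m^2]$, $|i|\le m^2$. Draw a random labeling $\Lambda$ as follows. If $H$ is coordinatewise, take $q^1,\dots,q^p$ independently from Lemma S1 with $\varepsilon=1/(mp)$. Otherwise take $\pi$ uniformly at random. In both cases $\Lambda$ has finitely many possible values.

Let $\mathcal A$ be the finite set of tie-free matrices whose rows are possible labels, and take $\psi$ from Lemma 5. Choose $\delta\in(0,1)$ so that $\mathrm{TV}(\psi\mathbf x',\psi\mathbf a)\le1/m$ whenever $\mathbf a\in\mathcal A$ and every entry of $\mathbf x'-\mathbf a$ is at most $\delta$ in absolute value. For each value $\lambda$ of $\Lambda$, take $h_\lambda$ from Lemma 4. With $U$ uniform on $[0,1]^p$, and with $U,\Lambda,\psi$ independent, define the random element
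$$h(u):=\psi\big(h_\Lambda(u+U)\big).$$

Fix $w\in\Omega$ and let $m$ be large. With probability at least $1-2(n+1)p/m$, the shift $U$ moves all rows of $\mathbf x$ and of $\hat{\mathbf x}$ into cells. Condition on such a $U$. In either matrix, unequal entries of a column fall in different intervals because $m$ is large. Let $\mathbf A$ and $\hat{\mathbf A}$ be the matrices whose rows are the labels of the cells occupied by the shifted rows of $\mathbf x$ and $\hat{\mathbf x}$. Both take values in $\mathcal A$. Conditioning further on $\Lambda$ gives
$$
\mathrm{TV}(h\mathbf x,\psi\mathbf A)\le1/m,\qquad\mathrm{TV}(h\hat{\mathbf x},\psi\hat{\mathbf A})\le1/m.
$$

If $H$ is coordinatewise, then $\mathbf x$ and $\hat{\mathbf x}$ have the same ranks. Column $j$ of $\mathbf A$ and column $j$ of $\hat{\mathbf A}$ are thus the same rearrangement of two subsequences of $q^j$ of length $n+1$. Lemma S1 gives $\mathrm{TV}(\mathbf A,\hat{\mathbf A})\le1/m$. If $H$ is not coordinatewise, each matrix lists the labels of $n+1$ distinct cells under a uniform bijection, so the two have the same law. In both cases, removing the conditioning gives
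$$\mathrm{TV}(h\mathbf x,h\hat{\mathbf x})\le\{3+2(n+1)p\}/m.\qquad∎$$

### 4.3 Proofs of the Main Results

#### 4.3.1 Proof of Theorem 1

On $\{s(\mathbf y)>0\}$, put $S_T:=(T-\bar{\mathbf y})/s(\mathbf y)$, so that $S_{T^g}=S_T\circ g$. For Borel $S$, write $r_0(S,\Pi):=r(\bar{\mathbf y}+s(\mathbf y)S,\Pi)$. Because $\mu_{gP}(h(X))=a+b\mu_P(X)$, $\sigma_{gP}=b\sigma_P$, and the observations are exchangeable,
$$
r_0(S\circ g,\Pi)=r_0(S,g\Pi).\tag{6}
$$
The following lemma replaces the signal-to-noise condition.

**Lemma 7.** *For each $\Pi$, there is a measure $\tilde Q_\Pi$ of mass at most one, with the same null sets as $Q_\Pi$, such that $\int S^2\,d\tilde Q_\Pi\le2r_0(S,\Pi)+2$ for every Borel $S$.*

*Proof.* Under the joint law of $(P,W)$, let
$$
\omega:=\frac{s(\mathbf Y)^2}{\sigma_P^2+s(\mathbf Y)^2+\{\bar{\mathbf Y}-\mu_P(X_0)\}^2},\qquad\tilde Q_\Pi(B):=\mathrm E[\omega\,1\{W\in B\}].
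$$
Then $0<\omega<1$ with probability one. For $T=\bar{\mathbf y}+s(\mathbf y)S$, we have
$$s(\mathbf Y)^2S(W)^2\le2\{T(W)-\mu_P(X_0)\}^2+2\{\bar{\mathbf Y}-\mu_P(X_0)\}^2.$$
Divide by the denominator of $\omega$ and take expectations. ∎

*Proof of Theorem 1.* Let $T_1,T_2,\ldots\in\mathcal T$ satisfy $r_\Gamma(T_j)\le v<\infty$. We construct an $H$-equivariant $T^\star$ of the form (2) that agrees a.s. with a member of $\mathcal T$ and satisfies
$$
r(T^\star,\Pi)\le\limsup_{j\to\infty}\ \sup_{g\in G}r(T_j,g\Pi)\quad\text{for all }\Pi\in\Gamma.\tag{7}
$$
A minimizing sequence then gives (1) and attainment when the left side of (1) is finite. When it is infinite, (1) is trivial. A constant sequence gives the last assertion.

*Step 1: averaging.* Let $\gamma_j:=g_{4^j}$, with $g_m$ as in Lemma 6, and let $[t]_M$ denote $t$ clipped to $[-M,M]$. With expectations taken over $\gamma_j$, define
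$$
A_j(w):=\mathrm E\,S_{T_j}(\gamma_jw),\qquad B_j(w):=\mathrm E\,S_{T_j}(\gamma_jw)^2,\qquad C_j(w):=\mathrm E\,[S_{T_j}(\gamma_j\hat w)]_{2^j}.
$$
Here $A_j:=0$ where $B_j=\infty$, and $C_j$ is defined on $\Omega$, where it is a Borel function of $\hat w$.

By (6), G1, Lemma 7, and Tonelli's theorem, $\int B_j\,d\tilde Q_\Pi\le2v+2$ for all $\Pi\in\Gamma$. So $\sum_j2^{-j}B_j<\infty$ a.s. Since $|t-[t]_M|\le t^2/M$,
$$
|A_j(w)-C_j(w)|\le2^{-j}B_j(w)+2^{j+1}\,\mathrm{TV}(\gamma_jw,\gamma_j\hat w).
$$
Lemma 6 now yields
$$
A_j-C_j\to0\quad\text{a.s.}\tag{8}
$$
Under E3(a), condition E2 gives $\sup_jB_j(w)<\infty$ for each $w\in\mathcal W_0$. In that case (8) holds at every point of $\Omega_0:=\Omega\cap\mathcal W_0$. In all cases, Jensen's inequality and (6) give
$$
r_0(A_j,\Pi)\le\sup_{g\in G}r(T_j,g\Pi).\tag{9}
$$

*Step 2: passing to a limit.* We find finite convex combinations $A_j'$ of $A_j,A_{j+1},\ldots$ such that the corresponding combinations $C_j'$ of $C_j,C_{j+1},\ldots$ converge a.s. Let $\mathcal C$ be the convex hull of $\{S_{T_j}\circ g:j\ge1,\ g\in G\}$. By E1 and E2, each member of $\mathcal C$ agrees on $\mathcal W_0$ with $S_T$ for some $T\in\mathcal T$.

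Under E3(a), the closure $\bar{\mathcal C}$ of $\mathcal C$ in $C(\mathcal W_0)$ is compact and metrizable. Being compact, it is also closed in the topology of pointwise convergence. On any finite subset of $\mathcal W_0$, the average $A_j$ can be approximated by members of $\mathcal C$. Hence $A_j\in\bar{\mathcal C}$. Let $(A_j')$ be a convergent subsequence. Then $C_j'$ converges on $\Omega_0$.

Under E3(b) or E3(c), apply Lemma S2 to the laws of $W$ or of $\hat W$, respectively. This gives $\Pi_1,\Pi_2,\ldots\in\Gamma$ under which these laws have the same common null sets as under all of $\Gamma$. Put $Q:=\sum_i2^{-i}\tilde Q_{\Pi_i}$. Since $A_j^2\le B_j$, the sequence $(A_j)$ is bounded in $L^2(Q)$. Weak compactness and Mazur's lemma give combinations $A_j'$ that converge in $L^2(Q)$ and, after passing to a subsequence, $Q$-almost everywhere. By (8), the subset of $\Omega$ on which $C_j'$ has no finite limit is $Q$-null. This subset is determined by $\hat w$. By the choice of the $\Pi_i$, it is therefore null under every $Q_\Pi$, in either case.

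Define $S':=\lim_jC_j'$ at those points of $\Omega$ where a finite limit exists, and $S':=0$ elsewhere. On $\Omega$, this is a Borel function of $\hat w$. By (8), $A_j'\to S'$ a.s. Fatou's lemma, convexity of the risk, and (9) show that $r_0(S',\Pi)$ is at most the right side of (7).

*Step 3: the remaining finite symmetries.* Let $G^\circ$ consist of the elements of $G$ that do not permute the observations. If $H$ is coordinatewise, require also that $h(u)_j$ be an increasing function of $u_j$ for each $j$. This subgroup has finite index in $G$, and it leaves $\hat w$, and hence $S'$, unchanged.

Let $\tau_1,\dots,\tau_k$ represent the cosets $G^\circ\tau$. If $H$ is not coordinatewise, take them to be the permutations of the observations. In all cases they preserve $\Omega_0$. Set
$$
S^\star:=\frac1k\sum_{i=1}^kS'\circ\tau_i,\qquad T^\star:=\bar{\mathbf y}+s(\mathbf y)S^\star.
$$
Right multiplication by $g\in G$ permutes the cosets. So $S^\star\circ g=S^\star$, and $T^\star$ is $H$-equivariant. The points $\tau_iw$ and $\tau_i\hat w$ have the same reduced data, so $T^\star$ has the form (2). The right side of (7) is unchanged when $\Pi$ is replaced by $\tau_i\Pi$, so (6) and convexity give (7).

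*Step 4: membership in $\mathcal T$.* Under E3(c) there is nothing to prove.

Under E3(a), $S'$ is the pointwise limit on $\Omega_0$ of a sequence in $\mathcal C$. Since the $\tau_i$ preserve $\Omega_0$ and $\mathcal C$, the same is true of $S^\star$. By compactness, $T^\star$ agrees on all of $\Omega_0$ with a member of $\mathcal T$. When $H=H_0$, we have $\Omega_0=\mathcal W_0$, which justifies the comparison with LCS made in Section 2.1.

Under E3(b), Fubini's theorem gives, for every $f\in L^2(Q)$,
$$\int fA_j\,dQ\le\sup_{g\in G}\int f\cdot(S_{T_j}\circ g)\,dQ.$$
By the separation theorem, $A_j$ lies in the $L^2(Q)$ closure of $\mathcal C$, and hence so does $S'$. Therefore $S'$ is the a.s. limit of a sequence in $\mathcal C$. By G1, composition with $\tau_i$ preserves a.s. convergence, so $S^\star$ is also such a limit. The closure property in E3(b) completes the proof. ∎

#### 4.3.2 Proof of Corollary 1

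If the minimax value is infinite, then $\bar{\mathbf y}$ is $\Gamma$-minimax. Otherwise, let $H$ be generated by $H_0$ and $h$. Then G1 holds, $H$ is not affine, and $H$ is coordinatewise exactly when $h$ is. The matrix $\hat{\mathbf X}$ takes finitely many values. Since $\mathbf Y$ has a Lebesgue density under every prior, the law of $\hat{\mathbf Y}$ is dominated by its law for standard Gaussian $\mathbf Y$. Thus E3(c) holds, and (2) gives both conclusions. ∎

#### 4.3.3 Proof of Theorem 2

We place the features near the vertices of a regular polygon, flatten the polygon, and rotate it at random. An unrestricted estimator can identify the vertices from a single feature, whichever affine map is applied afterwards. An affine-invariant estimator cannot distinguish the polygon from its own rotations.

*Labels.* Fix an integer $L\ge4$. For an odd integer $M\geq3$ and a function $f:\mathbb Z_M\to\{1,\dots,L\}$, let $m_0',\dots,m_n',J$ be independent and uniform on $\mathbb Z_M$. Put $V_i:=f(m_i'+J)$. Let $\eta$ be the total variation distance between the law of $(m_i',V_i)_{i=0}^n$ and the uniform law on $(\mathbb Z_M\times\{1,\dots,L\})^{n+1}$. We can choose $M$ and $f$ so that
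$$
L^2\eta+3L^4/M<1.\tag{10}
$$
To see this, draw the values of $f$ independently and uniformly. Fix distinct $m_0',\dots,m_n'$ and a pattern $(v_0,\dots,v_n)$. The $M$ events $\{f(m_i'+j)=v_i\text{ for all }i\}$, $j\in\mathbb Z_M$, each have probability $L^{-(n+1)}$, and each is independent of all but at most $(n+1)^2$ of them. Their empirical frequency thus has variance at most $(n+1)^2/M$. Allowing for coincidences among the $m_i'$, we obtain
$$\mathrm E\,\eta\le\frac{(n+1)^2}{M}+\frac{(n+1)L^{n+1}}{\sqrt M}.$$
This tends to zero as $M\to\infty$, so some $M$ and $f$ satisfy (10).

*Vertices.* Let $z_m$, $m\in\mathbb Z_M$, be the consecutive vertices of a regular polygon on the unit circle in the first two coordinates of $\mathbb R^p$. Let $t_m$ be the first coordinate of $z_m$. We claim that the polygon can be rotated so that the $t_m$ are distinct and the ratios
$$\rho_{abc}:=\frac{t_a-t_b}{t_c-t_b}$$
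differ for different ordered triples of distinct indices.

Only finitely many rotations make two $t_m$ equal. For two different triples, it suffices to show that the quadratic form
$$
e\mapsto\langle e,z_a-z_b\rangle\langle e,z_{c'}-z_{b'}\rangle-\langle e,z_{a'}-z_{b'}\rangle\langle e,z_c-z_b\rangle
$$
on $\mathbb R^2$ is nonzero, since it then has finitely many zeros on the unit circle. Suppose that it vanishes identically. The vectors $z_a-z_b$ and $z_c-z_b$ are not parallel, so unique factorization gives $z_{a'}-z_{b'}=\lambda(z_a-z_b)$ and $z_{c'}-z_{b'}=\lambda(z_c-z_b)$ for some $\lambda\neq0$. The map $z\mapsto z_{b'}+\lambda(z-z_b)$ then sends three points of the unit circle to that circle. It therefore preserves the circle and equals $\pm\mathrm{id}$. The minus sign is impossible because $M$ is odd, so the two triples coincide. This proves the claim.

*The model.* Let $\delta>0$ be less than half the smallest distance between vertices. Independently draw $m$ uniformly from $\mathbb Z_M$, $N$ uniformly from the unit ball of $\mathbb R^p$, and $\epsilon$ from the standard Gaussian law. Put $Z:=z_m+\delta N$ and $D_\delta:=\mathrm{diag}(1,\delta,\dots,\delta)$. For an orthogonal matrix $R$, let $P_R$ be the law of
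$$X=RD_\delta Z,\qquad Y=Lf(m)+\epsilon.$$
Under $P_R$, the feature vector determines $m$, so $\mu_{P_R}(X)=Lf(m)$ and $\sigma_{P_R}=1$. Let $\Pi$ be the law of $P_R$ for Haar-distributed $R$. Set $\mathcal P:=\{gP_I:g\in G\}$ and $\Gamma:=\{g\Pi:g\in G\}$. These satisfy all the side conditions in the theorem.

*Lower bound.* Let $T$ be $\mathrm{Aff}$-equivariant, and let $O$ be the planar rotation with $Oz_m=z_{m+1}$. Since $O$ preserves the law of $Z$, we may represent the sample as $Z_i=O^JZ_i'$, where $Z_i'=z_{m_i'}+\delta N_i'$. Then $Y_i=LV_i+\epsilon_i$, the target is $LV_0$, and invariance gives
$$T(W)=T\big((Z_i')_{i=0}^n,\ (LV_i+\epsilon_i)_{i=1}^n\big).$$
Clipping $T/L$ to $[1,L]$ cannot increase $(T/L-V_0)^2$, and it bounds this quantity by $L^2$. The variables $N_i'$ and $\epsilon_i$ are independent of $(m_i',V_i)_{i=0}^n$. If the latter vector were exactly uniform, then $V_0$ would be independent of the arguments of $T$ and would have variance $(L^2-1)/12$. Hence, by (10),
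$$
r(T,\Pi)\ge L^2\Big(\frac{L^2-1}{12}-L^2\eta\Big)\ge\frac{L^2(L^2-13)}{12}.\tag{11}
$$

*Upper bound.* Choose a continuous $\kappa:\mathbb R\to[1-L,L-1]$ such that
$$\kappa(\rho_{abc})=\frac{f(a)-f(b)}{f(c)-f(b)}$$
for all distinct $a,b,c$ with $f(b)\ne f(c)$. This is possible because the ratios are distinct. Define
$$
T_0(w):=y_1+\kappa\Big(\frac{x_{01}-x_{11}}{x_{21}-x_{11}}\Big)(y_2-y_1),
$$
reading the ratio as zero if its denominator vanishes.

This estimator is equivariant to shifts and rescalings of the outcome. After any fixed invertible affine map of the features, the first feature of observation $i$ is a fixed shift and rescaling of $\langle\theta,D_\delta Z_i\rangle$. Here $\theta$ is uniform on the unit sphere and independent of the $(Z_i,\epsilon_i)$, because $R$ is Haar distributed. Therefore $r(T_0,g\Pi)$ does not depend on $g$.

Write $m_i:=m_i'+J$ for the vertex index of $Z_i$, so that $V_i=f(m_i)$. Abbreviate the realized coefficient in $T_0$ by $\kappa$, and put $\Delta:=V_1-V_0+\kappa(V_2-V_1)$. The errors are independent of $(\Delta,\kappa)$, so
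$$
r_\Gamma(T_0)=L^2\,\mathrm E\Delta^2+\mathrm E[(1-\kappa)^2+\kappa^2]\le L^2(\mathrm E\Delta^2+2).
$$
We bound $\Delta$ on three events.

- The indices $m_0,m_1,m_2$ fail to be distinct with probability at most $3/M$, and $|\Delta|\le L^2$ always.
- We have $V_1=V_2$ with probability at most $1/L+\eta$, and then $|\Delta|\le L$.
- Otherwise, since $\theta_1\ne0$ with probability one, the argument of $\kappa$ tends to $\rho_{m_0m_1m_2}$ as $\delta\downarrow0$. So $\Delta\to0$.

Dominated convergence and (10) give
$$\limsup_{\delta\downarrow0}\mathrm E\Delta^2\le L+L^2\eta+3L^4/M<L+1.$$
For small $\delta$, we conclude that $r_\Gamma(T_0)\le L^2(L+3)$. In view of (11), it suffices to choose $L$ with $L^2-13>12K(L+3)$. ∎

## 5 Extensions and Discussion

Theorems 1 and 2 together identify which groups between $H_0$ and $\mathrm{Diff}$ can always be imposed at no cost. In particular, $H$ may be taken to be the group of all diffeomorphisms that preserve the problem. Unless that group is $\mathrm{Aff}$ with $p\ge2$, the table in Section 2.1 specifies a preprocessing of the features that retains an optimal procedure. The property is not monotone in the group: for $p\geq2$, it fails for $\mathrm{Aff}$ but holds for every strictly larger subgroup of $\mathrm{Diff}$.

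Three questions are not addressed here. First, our arguments use differentiability, and we do not know whether the classification extends to groups of homeomorphisms. Second, we have not treated classes for which all three alternatives in E3 fail. Third, Lemma 6 uses transformations that distort the features severely. It would be useful to bound the cost of rank preprocessing when $\Gamma$ allows only a limited amount of distortion.

## Appendix: Review of Quoted Results

**Theorem S1** (fundamental theorem of affine geometry; Berger, 1987, Theorem 2.6.3). *For $p\ge2$, a bijection of $\mathbb R^p$ that maps any three collinear points to collinear points is affine.*

**Lemma S1** (Gravin et al., 2023, Lemma 2.4 of the arXiv version). *For every $N$ and $\varepsilon>0$, there is a random integer sequence $q_1<\dots<q_N$, taking finitely many values, such that $\mathrm{TV}((q_i)_{i\in I},(q_i)_{i\in I'})\le\varepsilon$ for all $I,I'\subseteq\{1,\dots,N\}$ of equal size.*

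**Lemma S2** (Halmos and Savage, 1949). *A family of probability measures dominated by a $\sigma$-finite measure has a countable subfamily with the same common null sets.*

## References

Andrews, I., Li, R., and Shang, Y. (2026). Misspecification-averse estimation. arXiv:2604.23176.

Berger, M. (1987). *Geometry I*. Springer.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57, 103–128.

Cai, Y. and Duan, Y. (2025). Achieving universal approximation and universal interpolation via nonlinearity of control families. arXiv:2510.03676.

Cheng, J., Li, Q., Lin, T., and Shen, Z. (2023). Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015.

Eaton, M. L. and George, E. I. (2021). Charles Stein and invariance: beginning with the Hunt–Stein theorem. *Ann. Statist.* 49(4).

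Gravin, N., Sun, E., and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proc. FOCS*. arXiv:2204.01418.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* 20, 225–241.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 573–601.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Li, Q., Lin, T., and Shen, Z. (2023). Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25, 1671–1709.

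Luedtke, A., Chung, I., and Sofrygin, O. (2020). Adversarial Monte Carlo meta-learning of optimal prediction procedures. arXiv:2002.11275v2. Published in *J. Mach. Learn. Res.* 22(255), 1–67, 2021.

Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 938–949.

Pestov, V. G. (1998). On free actions, minimal flows, and a problem by Ellis. *Trans. Amer. Math. Soc.* 350, 4149–4165.

Yu, Q. and Chow, M.-S. (1991). Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.* 19, 935–951.

Yu, Q. and Phadia, E. (1992). Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss. *Ann. Statist.* 20, 2192–2195.
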